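# Cross-Validation for Sequences With Irrational Periods

Claude

*Autonomous unpublished manuscript*

The leave-out-one-cycle cross-validation (CV) method of Sun, Hart, and Genton always reports an integer period. This article determines which integer it reports when the true period is irrational. We assume iid sub-Gaussian errors and a continuously differentiable signal with $d\ge1$ frequencies that, together with the sampling rate, are rationally independent. When candidates up to $n/2$ are searched, CV asymptotically solves an explicit problem in rational approximation, and its fitted sequence is consistent. For almost all frequencies the reported period is $n^{3d/(3d+2)+o(1)}$. For frequencies drawn from any density, it has after scaling a limit law that depends only on $d$. When $d=1$ the scale is $n^{3/5}$, and we find the limit density in closed form. For random frequencies and no seasonal component, we also locate the points at which shorter searches break down. With candidates of order $o(n^{1/2})$ the fit is asymptotically no better than the sample mean. Under a Fourier summability condition, the threshold for consistency of the associated test is $n^{1/3}$.

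KEY WORDS: Continued fraction; Cross-validation; Model selection; Period; Quasi-periodic sequence; Random lattice.

## 1. INTRODUCTION

The cycles studied in astronomy, oceanography, and climatology rarely last a whole number of sampling intervals. Nevertheless, one of the oldest ways to analyze such data is to stack them at integer periods and see which period fits best. Consider the model

$$Y_t=\mu_t+\varepsilon_t,\qquad t=1,\ldots,n, \tag{1}$$

where the errors are independent and identically distributed (iid) sub-Gaussian variables with mean 0 and variance $\sigma^2>0$. Sun, Hart, and Genton (SHG) (2012) proposed choosing an integer period $\hat p\le M_n$ by cross-validation (CV). For Gaussian errors and $M_n=o(\sqrt n)$, they found the limit law of $\hat p$ when the sequence of means is periodic. That covers a sampled function whose period is rational.

Our question is what $\hat p$ estimates when the period is irrational. The sequence of means is then not periodic, so every candidate model is wrong. The calendar suggests an answer. Daily data on an annual cycle stack well at 365 days in a short record, but a long record calls for 1461 days, or four years.

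We show that CV behaves in just this way. Suppose that the signal is continuously differentiable, its frequency $\alpha$ is drawn from a density, and the search is wide enough. With probability tending to 1, $\hat p$ is then the denominator of a convergent or intermediate fraction of $\alpha$ that does not depend on the realized errors. It grows like $n^{3/5}$, and its limit density is elementary. We treat any finite number of frequencies.

The bound $M_n$ turns out to be more than a technical device. For a single random frequency, SHG's test begins to detect the signal when $M_n$ passes $n^{1/3}$. The fit becomes consistent when $M_n$ passes $n^{1/2}$, and the bound stops affecting $\hat p$ when it passes $n^{3/5}$. Consistency at *every* irrational frequency requires $M_n$ of order $n$.

The closest later work is that of Vogt and Linton (2014), who estimated an integer period consistently by penalized least squares in the presence of a trend. Like SHG, they assumed that such a period exists. Quinn and Thomson (1991), Hall, Reimann, and Rice (2000), and Gassiat and Lévy-Leduc (2006) estimated real periods by searching a continuum of frequencies, which is a different procedure. Jiang, Li, and Zhang (2023) gave deterministic upper bounds for periodic approximations to quasi-periodic functions, and Johnstone and Raimondo (2004) used continued fractions in a deconvolution problem. We know of no earlier rate or limit law for an integer period selector under an irrational period.

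Two of our tools are borrowed. The comparison of CV with its risk is in the style of Shibata (1981) and Li (1987). The passage to random lattices follows Marklof (2013, 2024). His work, like that of Kargaev and Zhigljavsky (1997) and Chen and Haynes (2023), concerns the nearest fraction of bounded denominator or the smallest denominator within a given tolerance. CV trades denominator against accuracy, and a different law results.

Section 2 describes the method and the model. Section 3 gives the asymptotic behavior of $\hat p$, and Section 4 treats the test. An example is worked in Section 5, and Section 6 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

We write $|\cdot|$ for the Euclidean norm, $\|x\|$ for the sup-norm distance from $x$ to the nearest integer vector, and $\mathbb T=\mathbb R/\mathbb Z$. Throughout, $2\le M_n\le n/2$.

### 2.1 The CV Method

For a candidate period $q$, a *stack* is a residue class modulo $q$ in $\{1,\ldots,n\}$. Let $\bar Y_q^{(t)}$ be the mean of the other observations in the stack of $t$. SHG's estimator $\hat p$ minimizes

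$$\mathrm{CV}(q)=\frac1n\sum_{t=1}^n\big(Y_t-\bar Y_q^{(t)}\big)^2,\qquad 1\le q\le M_n.$$

Let $P_q$ be the orthogonal projection that replaces each coordinate of a vector by its stack mean. The fitted sequence is $P_qY$, and its squared bias, loss, and risk are

$$C_q=\frac{|\mu-P_q\mu|^2}{n},\qquad L_q=\frac{|P_qY-\mu|^2}{n},\qquad R_q=C_q+\frac{\sigma^2q}{n}.$$

The residual variance is $\hat\sigma_q^2=|Y-P_qY|^2/n$.

### 2.2 Irrational Periods

Fix integers $p,d\ge1$, and let $\mathbb G$ be the subgroup $\{0,1/p,\ldots,(p-1)/p\}\times\mathbb T^d$ of $\mathbb T^{d+1}$. We assume that

$$\mu_t=f(tg),\qquad g=(1/p,\alpha),\qquad \alpha=(\alpha_1,\ldots,\alpha_d), \tag{2}$$

where the following conditions hold.

C1. The numbers $1,\alpha_1,\ldots,\alpha_d$ are linearly independent over the rationals.

C2. The function $f:\mathbb G\to\mathbb R$ is continuously differentiable and is not invariant under any nonzero translation of $\mathbb G$.

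When $p=d=1$, this describes a function with irrational smallest period $1/\alpha$, sampled at the integers. Taking $d>1$ allows several cycles, which need not combine additively. Taking $p>1$ allows a seasonal component of integer period.

Integrals over $\mathbb G$ are with respect to the uniform distribution. Define

$$v=\int f^2-\Big(\int f\Big)^2,\qquad H=\int\nabla f\,\nabla f^{T},$$

where the gradient is in the last $d$ coordinates. The matrix $H$ is positive definite, since $f$ would be invariant under translation along a null vector of $H$.

We say that *$\alpha$ is random* if it is drawn once, independently of the errors, from a distribution with a Lebesgue density. Condition C1 then holds almost surely, and probabilities refer to $\alpha$ and the errors jointly.

### 2.3 A Criterion for Rational Approximation

Suppose that $p$ divides $q$ and that $a/q$ is close to $\alpha$, where $a\in\mathbb Z^d$. Along a stack, the phase drifts steadily through a total of about $n(\alpha-a/q)$. A uniform variable on $[0,1]$ has variance $1/12$, which suggests approximating $R_q$ by

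$$D_q=\frac{\sigma^2q}{n}+\frac{n^2}{12}\min_{a\in\mathbb Z^d}\Big(\alpha-\frac aq\Big)^TH\Big(\alpha-\frac aq\Big). \tag{3}$$

We set $D_q=\infty$ when $p$ does not divide $q$. Let $q^*$ be the smallest minimizer of $D_q$ over $q\ge1$, and let $D^*=D_{q^*}$.

When $p=d=1$, the fraction $a/q^*$ attaining the minimum is closer to $\alpha$ than any other fraction with denominator at most $q^*$. It is therefore a convergent or an intermediate fraction of the continued fraction of $\alpha$ (Khinchin 1964, Theorem 15).

## 3. ASYMPTOTIC PROPERTIES OF THE CV METHOD

All theorems assume (1), (2), C1, and C2. The first needs no further arithmetic condition on $\alpha$.

**Theorem 1.** If $\liminf M_n/n>0$, then $D^*\to0$ and

$$D_{\hat p}/D^*\to1,\qquad L_{\hat p}/D^*\to1$$

in probability. In particular, $L_{\hat p}\to0$ and $\hat p\to\infty$ in probability, and $P(p\text{ divides }\hat p)\to1$.

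To describe the size of $\hat p$, let

$$\kappa=\frac{3d}{3d+2},\qquad b_n=\left\{p^2\det H\,\Big(\frac{n^3}{12\sigma^2}\Big)^d\right\}^{1/(3d+2)},$$

so that $b_n$ is a constant times $n^\kappa$. For $(x,y)\in\mathbb R\times\mathbb R^d$, put $\Phi(x,y)=x+|y|^2/x^2$ if $x>0$, and $\Phi(x,y)=\infty$ otherwise. Let $\Lambda$ be a random lattice of covolume 1 in $\mathbb R^{d+1}$, having the unique distribution invariant under $\mathrm{SL}_{d+1}(\mathbb R)$. We show in the Appendix that $\Phi$ almost surely has a unique minimizer $(X,Z)$ on $\Lambda$. The law of this point depends only on $d$.

**Theorem 2.**

(a) Let $\liminf M_n/n>0$, and suppose that $\inf_{q\ge1}q^{1/d+\eta}\|q\alpha\|>0$ for every $\eta>0$. Then, almost surely,

$$\hat p=n^{\kappa+o(1)},\qquad L_{\hat p}=n^{-2/(3d+2)+o(1)}.$$

(b) Let $\alpha$ be random and $M_n/n^\kappa\to\infty$. Then $P(\hat p=q^*)\to1$, and

$$\Big(\frac{\hat p}{b_n},\ \frac{nL_{\hat p}}{\sigma^2b_n}\Big)\to\big(X,\Phi(X,Z)\big)\quad\text{in distribution.}$$

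(c) When $d=1$, the density of $X$ on $(0,\infty)$ is

$$\psi(x)=\frac{6}{\pi^2x}\left\{\log(1+s)+\frac{s}{2(1+s)}-\frac{x^5}{12}(1-\rho)^2(2+\rho)-\log\frac{1+\rho}{1-\rho}\right\}. \tag{4}$$

Here $s$ is the positive root of $s^3=2x^5(1+s)$, while $\rho=0$ for $x^5\le8$ and $\rho=\{1-(8/x^5)^{1/2}\}^{1/2}$ for $x^5>8$.

The condition in (a) holds for almost every $\alpha$, by the Borel–Cantelli lemma. It also holds whenever the coordinates of $\alpha$ are algebraic and satisfy C1 (Schmidt 1970). The exponents for $d=1,2,3$ are $3/5$, $3/4$, and $9/11$.

Part (b) has a practical consequence. Two series with the same mean and independent errors yield the same $\hat p$ with probability tending to 1. Yet this integer is not a period of the mean, and it changes with the record length and the noise level. Reproducibility of a long estimated period is therefore not evidence that the period is real.

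Since $\kappa>1/2$, the integer that CV prefers lies outside the range $M_n=o(\sqrt n)$ of SHG's theory. The next theorem measures the cost of a short search. For $p=1$, let $f_m$, $m\in\mathbb Z^d$, be the Fourier coefficients of $f$, and define

$$v_j=\sup_{\dim V\le j}\ \sum_{m\in V\cap\mathbb Z^d,\ m\ne0}|f_m|^2,$$

where $V$ ranges over linear subspaces of $\mathbb R^d$. Thus $v_j$ is the largest variance attributable to $j$ fundamental frequencies, with $v_0=0$ and $v_d=v$. By C2, the $m$ with $f_m\neq0$ span $\mathbb R^d$, so $v_j<v$ for $j<d$.

**Theorem 3.** Let $p=1$, let $\alpha$ be random, and fix $j\in\{0,\ldots,d\}$. Suppose that $M_n/n^{j/(j+1)}\to\infty$ and, if $j<d$, that $M_n/n^{(j+1)/(j+2)}\to0$. Then $L_{\hat p}\to v-v_j$ in probability.

The method thus captures one more frequency each time $M_n$ passes one of $n^{1/2},n^{2/3},\ldots,n^{d/(d+1)}$. Below the first threshold its limiting loss is $v$, the same as that of the sample mean.

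## 4. TESTING FOR PERIODICITY

SHG reject the hypothesis of a constant mean for large values of

$$T_n=\max_{2\le q\le M_n}\frac{n\log(\hat\sigma_1^2/\hat\sigma_q^2)}{q-1}.$$

They proved consistency against a class of alternatives with rational periods. Let $T_n^0$ be the same statistic computed from the errors alone, so that $T_n^0$ has the null distribution. We check in the Appendix that $T_n^0=O_p(1)$ for any $M_n\le n/2$. Critical values for a fixed level are therefore bounded, and the test is consistent whenever $T_n\to\infty$ in probability.

**Theorem 4.** Let $p=1$, let $\alpha$ be random, and suppose that $\sum_m|f_m|^\nu<\infty$ for some $\nu\in(0,1)$.

(a) If $M_n/n^{1/3}\to\infty$, then $T_n\to\infty$ in probability.

(b) If $M_n/n^{1/3}\to0$, then

$$T_n=\frac{\sigma^2}{\sigma^2+v}\,T_n^0+o_p(1). \tag{5}$$

By Hölder's inequality, the summability condition holds if $f$ has more than $d/2$ continuous derivatives. It is thus automatic when $d=1$.

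Unlike the threshold for a consistent fit, the testing threshold does not depend on $d$. Below it, the only first-order effect of the signal is to inflate the variance estimate. For bounded critical values $B_n\ge2$, (5) gives $P(T_n\ge B_n)\le P(T_n^0\ge B_n)+o(1)$, so the power is asymptotically at most the level.

To cover every frequency, much more is needed.

**Theorem 5.**

(a) If $\liminf M_n/n>0$, then $T_n\to\infty$ in probability for every $f$ and $\alpha$ satisfying C1 and C2.

(b) If $\liminf M_n/n=0$, there is a dense set of irrational $\alpha$ with the following property. For $\mu_t=\cos(2\pi\alpha t)$, along a subsequence of sample sizes, (5) holds and $\min_{q\le M_n}L_q\ge v-o(1)$, where $v=1/2$.

(c) Let $\tilde p$ minimize $n\log\hat\sigma_q^2+c_n(q+1)$ over $1\le q\le n/2$, where $c_n\to\infty$. For a dense set of irrational $\alpha$ and $\mu_t=\cos(2\pi\alpha t)$, we have $L_{\tilde p}\ge v-o_p(1)$ along a subsequence.

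By Theorems 1 and 5, the condition $\liminf M_n/n>0$ is necessary and sufficient for consistency at all irrational frequencies, both for the fit and for the test. This supports SHG's practical advice to begin with $M_n$ near $n/2$ or $n/3$. Part (c) shows that the diverging penalties used to identify an integer period consistently, such as Schwarz's, have a cost that CV avoids.

## 5. AN EXAMPLE

Consider daily observations of a sinusoid with amplitude $3\sigma$ and period 365.2422 days, a number we use as a stand-in for a nearby irrational. Here $H=18\pi^2\sigma^2$, so $q^*$ minimizes $q+1.5\pi^2n^3(\alpha-a/q)^2$. Table 1 evaluates this criterion. It is not a simulation of CV.

*Table 1. Minimizer of $D_q$ for daily data with an annual cycle*

| Approximate record length (years) | $q^*$ (days) | Cycles $a$ | $\lvert\alpha-a/q^*\rvert$ |
|---|---|---|---|
| 3–71 | 365 | 1 | $1.82\times10^{-6}$ |
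| 71–103 | 1096 | 3 | $6.83\times10^{-7}$ |
| 103–1500 | 1461 | 4 | $5.85\times10^{-8}$ |
| 1500–2050 | 9131 | 25 | $1.65\times10^{-8}$ |

The Julian leap-year cycle appears after about a century. Before that, the criterion selects a three-year period, although the signal has no three-year component. A plot of the fitted cycle, which SHG recommend as a check, would show three nearly identical oscillations. In their setting such a pattern suggests overfitting. Here it is the choice favored by the risk approximation (3).

## 6. CONCLUDING REMARKS

For a smooth signal with an irrational period and a wide enough search, leave-out-one-cycle CV fits the mean consistently by finding a good rational approximation to the frequency. The reported period should then be read as a denominator. For a single random frequency the loss is of order $n^{-2/5}$, compared with $n^{-1}$ for a known integer period, so there is good reason to follow CV with a search over real periods.

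Our results assume independent errors and a continuously differentiable signal, and we expect different exponents for signals with jumps. We have not obtained a closed form for the limit law when $d\ge2$, nor described the behavior when $M_n$ is exactly of threshold order.

## APPENDIX: PROOFS OF THEOREMS 1–5

The letter $c$ denotes positive constants that do not depend on $n$ or $q$. For $q\le n/2$, put $k=\lfloor n/q\rfloor\ge\max\{2,n/(2q)\}$. Each stack has size $k_i\in\{k,k+1\}$.

We use two classical facts. By C1 and Weyl's theorem, $n^{-1}\sum_{t\le n}\phi(tg)\to\int\phi$ for every continuous $\phi$ on $\mathbb G$. By Dirichlet's theorem, for $\omega\in\mathbb T^j$ and an integer $Q\ge1$, there is a $q$ with

$$1\le q\le Q,\qquad\|q\omega\|\le Q^{-1/j}. \tag{A.1}$$

If $\omega$ is uniform, a union bound shows that the least such $q$ satisfies

$$P(q\le\eta Q)\le2^j\eta. \tag{A.2}$$

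The first lemma handles the bias.

**Lemma 1.**

(a) For all large $n$ and all $q\le n/2$, we have $C_q\ge c\min\{1,(n\|qg\|/q)^2\}$.

(b) Let $q=q_n\le n/2$, along any sequence of sample sizes. The following are equivalent: (i) $R_q\to0$; (ii) $D_q\to0$; (iii) $q/n\to0$ and $n\|qg\|/q\to0$. When they hold, $R_q/D_q\to1$.

*Proof.* There are three steps.

*Step 1: Uniform averaging.* Let $\gamma(h)=\int\{f(x+h)-f(x)\}^2dx$. This function is continuous and, by C2, positive for $h\ne0$. Also $\gamma((0,y))\sim y^THy$ as $y\to0$. Hence $\gamma(h)\ge c\|h\|^2$ on $\mathbb G$.

The functions $x\mapsto\{f(x+h)-f(x)\}/\|h\|$, $h\ne0$, are uniformly bounded and equicontinuous. Indeed, if $h=(0,y)$ with $y$ a shortest representative, the numerator is $\int_0^1y^T\nabla f(x+(0,uy))\,du$, and for all other $h$ we have $\|h\|\ge1/p$. By the Arzelà–Ascoli theorem, Weyl's limit holds uniformly over their squares. There is therefore a sequence $\eta_n\to0$ such that

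$$\Big|\sum_{t=1}^N\{f(tg+h)-f(tg)\}^2-N\gamma(h)\Big|\le\eta_nn\gamma(h) \tag{A.3}$$

for all $h\in\mathbb G$ and $0\le N\le n$.

*Step 2: The lower bound.* As in SHG's Lemma 1, we write the sum of squares within a stack as $1/k_i$ times the sum of squared differences over unordered pairs. For some real $k'\in[k,k+1]$, this gives

$$C_q=\frac1{nk'}\sum_{r=1}^k\sum_{t=1}^{n-rq}(\mu_{t+rq}-\mu_t)^2. \tag{A.4}$$

Let $h=qg$ and $K=\lfloor k/2\rfloor\ge(k+1)/4\ge n/(4q)$. For $r\le K$ we have $n-rq\ge n/2$. Keeping only these terms and applying (A.3), we get $C_q\ge cK^{-1}\sum_{r\le K}\|rh\|^2$ for large $n$.

Fix $1\le l\le K$, and sum the inequality $\|lh\|^2\le2\|rh\|^2+2\|(l-r)h\|^2$ over $r=1,\ldots,K$. Each nonzero value of $|l-r|$ occurs at most twice, so $K\|lh\|^2\le6\sum_{r\le K}\|rh\|^2$. Thus $C_q\ge c\max_{l\le K}\|lh\|^2$.

If $K\|h\|\le1/2$, then $\|Kh\|=K\|h\|$. Otherwise some $l\le K$ has $l\|h\|\in[1/4,1/2]$, and then $\|lh\|\ge1/4$. This proves (a).

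*Step 3: The expansion.* By (a), (i) implies (iii). Under either (ii) or (iii), $p$ eventually divides $q$. In that case $D_q$ lies between constant multiples of $q/n+(n\|qg\|/q)^2$, so (ii) and (iii) are equivalent.

Assume (iii), and write $qg=(0,y)$, where $y=q\alpha-a$ and $a$ is the nearest integer vector. For large $n$ this $a$ attains the minimum in (3). Since $k|y|\to0$, we have $\gamma(rqg)\sim r^2y^THy$ uniformly in $r\le k$. Since $k\to\infty$, (A.3) and (A.4) give

$$C_q=\frac{y^THy}{k'}\sum_{r=1}^k\Big\{1-\frac{rq}n+o(1)\Big\}r^2\sim\frac{n^2}{12q^2}\,y^THy.$$

Hence $R_q/D_q\to1$, which also gives (i). ∎

For the stochastic terms we use the Hanson–Wright inequality (Rudelson and Vershynin 2013) and the sub-Gaussian bound for linear forms. For a matrix $A$, a vector $a$, and $u>0$, these state that

$$\begin{aligned}
P(|\varepsilon^TA\varepsilon-\sigma^2\operatorname{tr}A|>u)&\le2\exp\big[-c\min\{u^2/\|A\|_F^2,\ u/\|A\|_{\rm op}\}\big],\\
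P(|a^T\varepsilon|>u)&\le2\exp(-cu^2/|a|^2).
\end{aligned}\tag{A.5}$$

The matrix norms are the Frobenius and operator norms, and $c$ depends only on the error law.

**Lemma 2.** Let $\tilde\sigma^2=|\varepsilon|^2/n$ and $E_q=E\{\mathrm{CV}(q)\}-\sigma^2$, with $\alpha$ fixed. Then $R_q\le E_q\le\{k/(k-1)\}^2R_q$. Moreover,

$$\Delta_n=\max_{q\le n/2}\frac{|\mathrm{CV}(q)-\tilde\sigma^2-E_q|+|L_q-R_q|+|\hat\sigma_q^2-\tilde\sigma^2-C_q+\sigma^2q/n|}{R_q}$$

tends to 0 in probability. The convergence is almost sure if $r_n=\min_{q\le n/2}nR_q$ satisfies $r_n/\log n\to\infty$.

*Proof.* We have $n\mathrm{CV}(q)=Y^TA_qY$, where $A_q$ acts on stack $i$ as $\{k_i/(k_i-1)\}^2(I-P_q)$. On that stack, $A_q-I$ has one eigenvalue $-1$ and $k_i-1$ eigenvalues equal to $(2k_i-1)/(k_i-1)^2\le3/(k_i-1)$. Its trace there is $k_i/(k_i-1)$. Thus

$$nE_q=\mu^TA_q\mu+\sigma^2\sum_{i=1}^q\frac{k_i}{k_i-1},$$

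which gives the bounds on $E_q$. We also obtain $\|A_q-I\|_{\rm op}\le3$, $\|A_q-I\|_F^2\le10q$, and $|A_q\mu|^2\le16nC_q$.

Multiplied by $n$, the three deviations in $\Delta_n$ are the centered versions of

$$\varepsilon^T(A_q-I)\varepsilon+2\mu^TA_q\varepsilon,\qquad\varepsilon^TP_q\varepsilon,\qquad2\mu^T(I-P_q)\varepsilon-\varepsilon^TP_q\varepsilon.$$

For $0<\eta<1$, (A.5) and the inequality $nR_q\ge(r_n+\sigma^2q)/2$ give

$$P(\Delta_n>\eta)\le10\sum_{q\le n/2}e^{-c\eta^2nR_q}\le10\,e^{-c\eta^2r_n/2}\sum_{q\ge1}e^{-c\eta^2\sigma^2q/2}.$$

For each fixed $q$ we have $qg\ne0$, so $\liminf C_q>0$ by Lemma 1(a). Since $nR_q\ge\sigma^2q$, it follows that $r_n\to\infty$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

By dominated convergence, $\Delta_n\to0$ in probability for random $\alpha$ as well. When $\Delta_n<1$, the inequality $\mathrm{CV}(\hat p)\le\mathrm{CV}(q)$ implies

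$$R_{\hat p}\le\frac{1+\Delta_n}{1-\Delta_n}\Big(\frac k{k-1}\Big)^2R_q\qquad\text{for every }q\le M_n. \tag{A.6}$$

*Proof of Theorem 1.* Fix $0<\eta<1/p$. By equidistribution, for all large $n$ there is a $q\in[\eta n/2,\eta n]$ with $\|qg\|\le\eta^2$. This $q$ is a multiple of $p$, and $D_q=O(\eta)$. Hence $D^*\to0$. It follows that $q^*=o(n)$, so $q^*\le M_n$ eventually, and $R_{q^*}\sim D^*$ by Lemma 1(b).

Consider a sample path and a subsequence along which $\Delta_n\to0$. By (A.6), $R_{\hat p}\le\{1+o(1)\}D^*\to0$. Lemma 1(b) now gives $R_{\hat p}\sim D_{\hat p}\ge D^*$, and the definition of $\Delta_n$ gives $L_{\hat p}\sim R_{\hat p}$. So both ratios tend to 1. Also $\hat p\to\infty$, because $\liminf R_q>0$ for each fixed $q$. Every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely, and the theorem follows. ∎

*Proof of Theorem 2(a).* Apply (A.1) to $p\alpha$ with $Q=\lfloor n^\kappa\rfloor$. We obtain a multiple $q\le pQ$ of $p$ with $\|q\alpha\|\le Q^{-1/d}$. The hypothesis on $\alpha$ forces $q\ge Q^{1-o(1)}$. Since $\kappa(2+2/d)=3-\kappa$, this gives $D^*\le n^{\kappa-1+o(1)}$.

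Conversely, for each $\eta>0$ and all $q$,

$$D_q\ge\sigma^2q/n+c_\eta n^2q^{-2-2/d-2\eta}.$$

Any sequence with $D_q\le n^{\kappa-1+o(1)}$ therefore has $q=n^{\kappa+o(1)}$ and $D_q=n^{\kappa-1+o(1)}$. By Lemma 1(b), $r_n\sim nD^*=n^{\kappa+o(1)}$. Hence $\Delta_n\to0$ almost surely, and the proof of Theorem 1 gives $D_{\hat p}\sim L_{\hat p}\sim D^*$ almost surely. ∎

*Proof of Theorem 2(b).* First take $M_n=\lfloor n/2\rfloor$. Put $N=b_n/p$ and $J=H^{1/2}/(\det H)^{1/(2d)}$, so that $\det J=1$. Define

$$\Lambda_n=\big\{\big(l/N,\ N^{1/d}J(lp\alpha-a)\big):l\in\mathbb Z,\ a\in\mathbb Z^d\big\}.$$

By the choice of $b_n$, for $l\ge1$,

$$D_{lp}=\frac{\sigma^2b_n}{n}\min_a\Phi\big(l/N,\ N^{1/d}J(lp\alpha-a)\big). \tag{A.7}$$

We use the equidistribution of expanding horospheres (Marklof 2013, Theorem 1). It implies that if $\beta\in\mathbb T^d$ has a continuous density, the lattice $\{(l/N,N^{1/d}(l\beta-a))\}$ converges in distribution to $\Lambda$ as $N\to\infty$. Approximation in $L^1$ extends this to any density. Taking $\beta=p\alpha$ and using the invariance of $\Lambda$ under $\operatorname{diag}(1,J)$, we see that $\Lambda_n\to\Lambda$ in distribution.

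Next we rule out ties. Fix distinct $z,z'\in\mathbb Z^{d+1}$. For Haar-almost every $A\in\mathrm{SL}_{d+1}(\mathbb R)$, the first coordinates $x,x'$ of $Az,Az'$ differ. Suppose both are positive, and replace $A$ by $\operatorname{diag}(u^d,u^{-1},\ldots,u^{-1})A$. The difference between the two values of $\Phi$ becomes $u^d(x-x')+u^{-2d-2}w$, with $w$ free of $u$. This vanishes for at most one $u>0$. By Fubini's theorem and invariance of Haar measure, the finite values of $\Phi$ on $\Lambda$ are almost surely distinct.

The map $\Phi:\mathbb R^{d+1}\setminus\{0\}\to(0,\infty]$ is continuous, and each set $\{\Phi\le r\}$ is bounded. The two smallest values $\Phi_1\le\Phi_2$ of $\Phi$ on a lattice are therefore attained and depend continuously on the lattice. The minimizer is continuous wherever $\Phi_1<\Phi_2$. By (A.7) and the continuous mapping theorem,

$$\big(q^*/b_n,\ nD^*/(\sigma^2b_n)\big)\to\big(X,\Phi(X,Z)\big)$$

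in distribution.

If $\hat p\ne q^*$, then $D_{\hat p}/D^*\ge\Phi_2(\Lambda_n)/\Phi_1(\Lambda_n)$. The left side tends to 1 in probability by Theorem 1. The right side converges in distribution to a variable that exceeds 1 almost surely. Hence $P(\hat p\ne q^*)\to0$. Together with $L_{\hat p}/D^*\to1$, this proves (b) for $M_n=\lfloor n/2\rfloor$.

This estimator is $O_p(n^\kappa)$. Any bound with $M_n/n^\kappa\to\infty$ therefore leaves it unchanged with probability tending to 1. ∎

*Proof of Theorem 2(c).*

*Step 1: Conditioning on a lattice point.* The minimizer is a primitive lattice vector, since $\Phi(u/l)<\Phi(u)$ for $l>1$ whenever $\Phi(u)$ is finite. The lattices of covolume 1 having $u=(x,y)$, $x\neq0$, as a primitive vector are

$$\Lambda_{u,\theta}=\mathbb Zu+\mathbb Z\{\theta u+(0,1/x)\},\qquad0\le\theta<1.$$

For measurable $F\ge0$,

$$E\sum_{u\in\Lambda\ \text{primitive}}F(u,\Lambda)=\frac6{\pi^2}\int_{\mathbb R^2}\int_0^1F(u,\Lambda_{u,\theta})\,d\theta\,du. \tag{A.8}$$

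Indeed, both sides define $\mathrm{SL}_2(\mathbb R)$-invariant measures on the homogeneous space of pairs $(u,\Lambda)$, so they are proportional. The constant is the intensity $6/\pi^2$ of primitive points (Siegel 1945).

*Step 2: Only neighbors matter.* Let $u$ be primitive, with $r=\Phi(u)<\infty$. We claim that $u$ is the unique minimizer if and only if $\Phi(u')>r$ for all lattice points $u'$ with $|\det(u,u')|=1$.

Necessity is clear. For sufficiency, suppose that a lattice point $u''\ne u$ has $\Phi(u'')\le r$. It is not collinear with $u$. The set

$$\{\Phi\le r\}\cup\{0\}=\{(x,y):0\le x\le r,\ |y|\le x\sqrt{r-x}\}$$

is convex, so it contains the triangle with vertices $0,u,u''$. Among the lattice points of this triangle off the line $\mathbb Ru$, let $u'$ be one closest to that line. The triangle with vertices $0,u,u'$ contains no other lattice point. Hence $|\det(u,u')|=1$, while $\Phi(u')\le r$. This proves the claim.

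For $0<\theta<1$, the relevant neighbors are $tu+(0,1/x)$ with $t\in\{\theta,\theta+1,\ldots\}$, and $tu-(0,1/x)$ with $t\in\{1-\theta,2-\theta,\ldots\}$. Put $z=x^5$ and $\phi(t)=zt(t-1)+1/t$. Direct calculation gives

$$\Phi\big(tu\pm(0,1/x)\big)-\Phi(u)=\frac{\phi(t)\pm2xy}{tx^4}.$$

Let $\Gamma(\theta)=\min_{l=0,1,\ldots}\phi(\theta+l)$. Then $u$ is the unique minimizer exactly when $-\Gamma(\theta)<2xy<\Gamma(1-\theta)$. Integrating over $y$ in (A.8) yields

$$\psi(x)=\frac3{\pi^2x}\int_0^1\max\{S(\theta),0\}\,d\theta,\qquad S(\theta)=\Gamma(\theta)+\Gamma(1-\theta). \tag{A.9}$$

*Step 3: The integral.* The difference $\phi(t+1)-\phi(t)=2zt-1/\{t(t+1)\}$ is increasing and vanishes at $\tau=1/s$. The minimum defining $\Gamma(\theta)$ is therefore attained at the point of $[\tau,\tau+1)$ congruent to $\theta$ modulo 1. Hence

$$\int_0^1S=2\int_\tau^{\tau+1}\phi=2\Big\{\log(1+s)+\frac s{2(1+s)}-\frac z6\Big\}. \tag{A.10}$$

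It remains to add the integral of the negative part of $S$. Fix $\theta$ and let $z_0=1/\{2\theta^2(1-\theta)^2\}$. For $z\ge z_0$, both $\theta$ and $1-\theta$ are at least $\tau$, and so

$$S(\theta)=\frac1{\theta(1-\theta)}-2z\theta(1-\theta)\le0,$$

with equality at $z_0$. As a function of $z>0$, $S(\theta)$ is concave and at least $-z/2$. It is therefore nonnegative on $(0,z_0)$.

Thus $S(\theta)<0$ exactly when $z>z_0$, that is, when $|2\theta-1|<\rho$. The integral of $-S$ over this interval is

$$\frac z6(3\rho-\rho^3)-2\log\frac{1+\rho}{1-\rho}.$$

Adding this to (A.10) and substituting in (A.9) gives (4). ∎

For the remaining proofs, let $e_\omega=(e^{2\pi it\omega})_{t\le n}$. The sum of $e_\omega$ over a stack is geometric and has modulus at most $1/(2\|q\omega\|)$. Since $k_i\ge n/(2q)$,

$$|P_qe_\omega|^2\le\frac{q^2}{2n\|q\omega\|^2}. \tag{A.11}$$

In Theorems 3 and 4 we may assume that $f_0=0$, because every $P_q$ preserves constants. We may also take $\alpha$ uniform on $\mathbb T^d$, because convergence in probability is preserved under an absolutely continuous change of measure. For linearly independent $m_1,\ldots,m_j\in\mathbb Z^d$, the vector $(m_1^T\alpha,\ldots,m_j^T\alpha)$ is then uniform on $\mathbb T^j$.

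*Proof of Theorem 3.* For a finite set $S\subset\mathbb Z^d\setminus\{0\}$, put $\mu_S=\sum_{m\in S}f_me_{m^T\alpha}$ and $v(S)=\sum_{m\in S}|f_m|^2$. By Weyl's theorem, almost surely $|\mu_S|^2/n\to v(S)$ and $|\mu-\mu_S|^2/n\to v-v(S)$. Fix $\eta>0$.

*Step 1: Lower bound.* We show that $\min_{q\le M_n}C_q\ge v-v_j-o_p(1)$. This is trivial for $j=d$, so let $j<d$. Choose a finite $F$ with $v(F)\ge v-\eta^2$, and choose $\lambda_n\to\infty$ with $\lambda_n^{j+1}M_n^{j+2}/n^{j+1}\to0$. Let

$$S_q=\{m\in F:\|qm^T\alpha\|\le\lambda_nq/n\}.$$

The probability that some $S_q$, $q\le M_n$, contains $j+1$ linearly independent vectors is at most

$$(\#F)^{j+1}\sum_{q\le M_n}(2\lambda_nq/n)^{j+1}\to0.$$

Outside this event, $v(S_q)\le v_j$ for all $q\le M_n$. By (A.11), $|P_qe_{m^T\alpha}|\le\sqrt n/\lambda_n$ for $m\in F\setminus S_q$. Therefore, uniformly in $q\le M_n$,

$$|P_q\mu|\le|\mu_{S_q}|+|\mu-\mu_F|+o(\sqrt n)\le\sqrt n\{\sqrt{v_j}+\eta+o(1)\}.$$

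Since $nC_q=|\mu|^2-|P_q\mu|^2$ and $\eta$ is arbitrary, the bound follows.

*Step 2: Upper bound.* We find a $q\le M_n$ with $q=o(n)$ and $C_q\le v-v_j+\eta+o_p(1)$. For $j=0$, take $q=1$.

For $j\ge1$, choose a finite $S$ spanning at most $j$ dimensions, with $v(S)\ge v_j-\eta$. Choose linearly independent integer vectors $m_1,\ldots,m_j$ whose integer combinations include $S$, and let $\omega=(m_1^T\alpha,\ldots,m_j^T\alpha)$. Take $Q\le M_n$ with $Q=o(n)$ and $Q/n^{j/(j+1)}\to\infty$, and let $q$ be the least solution of (A.1). By (A.2),

$$n\|q\omega\|/q=O_p(nQ^{-1-1/j})=o_p(1).$$

Within any stack, $\mu_S$ varies by at most a constant times this quantity. Hence $\sqrt{C_q}\le|\mu-\mu_S|/\sqrt n+o_p(1)$, as required.

The two steps and (A.6) give $R_{\hat p}\to v-v_j$ in probability. By Lemma 2, $L_{\hat p}$ has the same limit. ∎

*Proof of Theorem 4.*

*Step 1: Reduction to the signal.* This step applies to any $M_n\le n/2$ and any mean satisfying C1 and C2. Define the seminorm

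$$U_n(x)=\max_{2\le q\le M_n}\frac{|(P_q-P_1)x|}{\sqrt{q-1}}.$$

Since $n(\hat\sigma_1^2-\hat\sigma_q^2)=|(P_q-P_1)Y|^2$,

$$\frac{U_n(Y)^2}{\hat\sigma_1^2}\le T_n\le\frac{U_n(Y)^2}{\min_{q\le M_n}\hat\sigma_q^2}. \tag{A.12}$$

By (A.5), $P\{|P_q\varepsilon|^2>(\sigma^2+u)q\}\le2e^{-cuq}$ for $u\ge1$. Summing over $q$ gives $U_n(\varepsilon)=O_p(1)$. Similarly, (A.5) and a union bound give $\max_{q\le n/2}|P_q\varepsilon|^2/n\le\sigma^2/2+o_p(1)$. Applying (A.12) to the errors alone now shows that $T_n^0=O_p(1)$.

By Lemma 2, $\hat\sigma_1^2\to\sigma^2+v$ in probability. Hence $T_n\to\infty$ in probability whenever $U_n(\mu)\to\infty$ in probability.

Suppose instead that $U_n(\mu)=o_p(1)$ and $M_n=o(n)$. Then $U_n(Y)=U_n(\varepsilon)+o_p(1)$. Also $0\le\hat\sigma_1^2-\hat\sigma_q^2\le M_nU_n(Y)^2/n=o_p(1)$ for all $q\le M_n$. By (A.12), $T_n=U_n(\varepsilon)^2/(\sigma^2+v)+o_p(1)$. In the same way, $T_n^0=U_n(\varepsilon)^2/\sigma^2+o_p(1)$, so (5) holds.

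*Step 2: Proof of (b).* For $m\ne0$ and an integer $Q\ge1$, let $W_m=\max_{q\le Q}(Q\|qm^T\alpha\|)^{-1}$. A union bound gives $P(W_m>u)\le2/u$. Thus $EW_m^\nu$ is bounded by a constant $K_\nu$ free of $m$ and $Q$. For any $S\subset\mathbb Z^d\setminus\{0\}$, subadditivity of $x\mapsto x^\nu$ gives

$$E\Big(\sum_{m\in S}|f_m|W_m\Big)^\nu\le K_\nu\sum_{m\in S}|f_m|^\nu. \tag{A.13}$$

Take $Q=M_n$. The Fourier series of $f$ converges absolutely, and $|(P_q-P_1)\mu|\le|P_q\mu|$. So (A.11) and (A.13) yield

$$U_n(\mu)\le(M_n^3/n)^{1/2}\sum_{m\ne0}|f_m|W_m=o_p(1).$$

*Step 3: Proof of (a).* Take $Q=\min(M_n,\lfloor\sqrt n\rfloor)$. Fix $\eta\in(0,1/9)$ and an index $m_0$ with $b=|f_{m_0}|>0$. Let $q$ be the least solution of (A.1) for $\omega=m_0^T\alpha$. Write $\omega=a/q+\delta$, where $a$ is an integer and $|\delta|\le1/(qQ)$.

By (A.2), $P(q\le\eta Q)\le2\eta$. Summing over the possible $q$ and the $q$ residues of $a$ gives

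$$P(\|n\delta\|\le\eta)\le\sum_{q\le Q}q\Big(\frac{2n}{qQ}+1\Big)\frac{2\eta}n\le6\eta.$$

By (A.13), there is a finite set $F\ni m_0$, not depending on $n$, such that $\sum_{m\notin F}|f_m|W_m>b\eta/2$ has probability at most $\eta$. We exclude these three events.

Consider

$$\langle\mu,e_{a/q}\rangle=\sum_mf_m\sum_{t=1}^ne^{2\pi it(m^T\alpha-a/q)}.$$

The term $m=m_0$ has modulus $b|\sin\pi n\delta|/|\sin\pi\delta|\ge2b\eta qQ/\pi$. Since $\|m^T\alpha-a/q\|\ge\|qm^T\alpha\|/q\ge1/(qQW_m)$, the terms outside $F$ contribute at most $b\eta qQ/4$. The remaining terms are $O(1)$ almost surely, because they are finite in number and $\|m^T\alpha-a/q\|\to\|(m-m_0)^T\alpha\|>0$.

With probability at least $1-9\eta-o(1)$, we thus have $q>\eta Q$ and $|\langle\mu,e_{a/q}\rangle|\ge b\eta qQ/4$. The vector $e_{a/q}$ lies in the range of $P_q$ and has norm $\sqrt n$, so on this event

$$\frac{|P_q\mu|^2}{q}\ge\frac{b^2\eta^3Q^3}{16n}\to\infty.$$

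Finally, $|P_1\mu|=o_p(1)$, by (A.11) and (A.13) with $Q=1$. As $\eta$ is arbitrary, $U_n(\mu)\to\infty$ in probability, and Step 1 completes the proof. ∎

*Proof of Theorem 5.* For (a), the proof of Theorem 1 shows that $q^*\to\infty$, $q^*=o(n)$, and $C_{q^*}\to0$. Hence $|(P_{q^*}-P_1)\mu|^2=n(C_1-C_{q^*})\sim nv$. So $U_n(\mu)\to\infty$, and Step 1 of the preceding proof applies.

For (b), let $a/b$ be a fraction in lowest terms, take $n$ with $M_n/n\le1/(2b)$, and put $\alpha=a/b+1/n$. Consider any $q\le M_n$.

If $b$ does not divide $q$, then $\|q\alpha\|\ge1/(2b)$, and (A.11) gives $|P_qe_\alpha|^2\le2b^2q^2/n$. If $b$ divides $q$, the sum of $e_\alpha$ over stack $i$ has modulus $|\sin(\pi k_iq/n)|/\sin(\pi q/n)$. This is at most 1, because $|k_iq-n|\le q\le n/2$, and so $|P_qe_\alpha|^2\le2q^2/n$. In both cases,

$$|P_qe_\alpha|^2/q\le2b^2M_n/n. \tag{A.14}$$

Let $\mathcal O_j$ be the set of $\alpha$ for which some $n\ge j$ satisfies

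$$M_n/n<1/j\qquad\text{and}\qquad\max_{q\le M_n}|P_qe_\alpha|^2/q<1/j.$$

This set is open. By (A.14) and $\liminf M_n/n=0$, its closure contains every rational. By Baire's theorem, the irrational members of $\bigcap_j\mathcal O_j$ are dense.

For such an $\alpha$ and $\mu=\operatorname{Re}e_\alpha$, there is a subsequence along which $M_n/n\to0$ and $\max_{q\le M_n}|P_q\mu|^2/q\to0$. Along it, $U_n(\mu)\to0$, which gives (5). Also $L_q\ge C_q=(|\mu|^2-|P_q\mu|^2)/n\to1/2$, uniformly in $q\le M_n$.

For (c), the $R_q$ are uniformly bounded, so Lemma 2 gives $\min_{q\le n/2}\hat\sigma_q^2\ge\sigma^2/2-o_p(1)$. Comparing the criterion at $\tilde p$ and at 1, we obtain

$$c_n(\tilde p-1)\le n\log(\hat\sigma_1^2/\hat\sigma_{\tilde p}^2)=O_p(n).$$

For every irrational $\alpha$, it follows that $\tilde p\le2+\lfloor n/\sqrt{c_n}\rfloor$ with probability tending to 1. This bound is $o(n)$ and does not depend on $\alpha$, so (b) applies with it in place of $M_n$. ∎
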